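# Propagation of Errors and Estimation of an Invariant Density: How Long Can a Noisy Orbit Be Trusted?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A measurable ergodic map of the $d$-torus preserves a continuous positive density $f$. At each iteration we add a centred noise of size $\sigma$, with finite variance and with a density bounded below on some ball. Let $\omega(\sigma)$ be the square of the $L^2$ modulus of continuity of $f$. For every such map, orbits of length $o(1/\omega(\sigma))$ estimate $f$ consistently. If $d\ge2$ and $f$ has infinite Fisher information, this horizon is sharp: for a generic automorphism preserving $f$, the empirical measures of much longer orbits collapse to a point along a subsequence. If $f\in W^{1,\max(d,2)}$, there is no horizon. On the two-torus, therefore, all ergodic maps preserving $f$ are stochastically stable if and only if $f$ has finite Fisher information. For nonconstant $C^2$ densities and exponentially mixing maps, we also locate, up to logarithms, the noise level at which the kernel estimator loses its classical rate.

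**Keywords:** Invariant Density, Kernel Estimation, Dynamical Noise, Stochastic Stability, Fisher Information.

## 1 Introduction

Let $\varphi$ be a map preserving a probability $\mu$ with density $f$. If an error enters at every iteration, the observations follow

$$Y_t=\varphi(Y_{t-1})+\sigma\varepsilon_t,\qquad t\ge1. \tag{1.1}$$

Blanke, Bosq and Guégan (2003) call this propagation of errors. They ask how large $\sigma=\sigma_n$ may be if the usual kernel estimator, built on $n$ observations, is to recover the density $f$ of the *unperturbed* system. Their Theorem 5.3 rests on a comparison between the noisy orbit and the exact one. When $\|\varphi'\|_\infty>1$, it requires $\sigma_n=O(e^{-an})$ with $a>\ln\|\varphi'\|_\infty$.

We show that the admissible noise can be read from $f$ alone. We work on the torus, with $f$ continuous and positive, $\varphi$ measurable and ergodic, and the centred noises of Section 2. Put

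$$\omega(\sigma)=\sup_{|y|\le\sigma}\int\big(f(x+y)-f(x)\big)^2dx .$$

Our results on consistency are the following.

- Estimation is consistent as soon as $n\,\omega(\sigma_n)\to0$.
- If $d\ge2$, then for *each* $f\notin W^{1,2}$, consistency fails for a generic automorphism preserving $\mu$ as soon as $n\,\omega(\sigma_n)$ is unbounded.
- If $f\in W^{1,\max(d,2)}$, every sequence $\sigma_n\to0$ is allowed.

For the class of positive $\alpha$-Hölder densities, $0<\alpha<1$, the exact condition in every dimension is $\sigma_n=O(n^{-1/(2\alpha)})$.

The behaviour of the stationary law of (1.1) as $\sigma\to0$ is the problem of stochastic stability. For maps, it is usually treated under some form of expansion or hyperbolicity: see Kifer (1988), Baladi and Young (1993), Blank and Keller (1997) and Shen (2013). Catsigeras (2017) considers finite orbits of continuous maps, with a noise level that depends on their length in an unquantified way. The closest work is that of Qi, Shen and Yi (2025), which follows Aizicovici and Young (2011). They prove stability in $L^1$ for diffusion perturbations of flows whose physical measure has a positive, mildly regular density, using estimates for the Fokker–Planck equation. Our Theorem 3.2 is a counterpart for measurable maps, where that equation is not available. The main novelty is the horizon $1/\omega(\sigma)$, together with the converse, which applies to each individual density.

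The converse rests on a ratchet effect, in the sense of Reimann (2002). Noise carries mass from the crests of $f$ to nearby troughs, and a suitable map can chain these small transfers so that they all push the same way.

Section 2 fixes the assumptions. Section 3 is about consistency and Section 4 about rates. All proofs are given in Section 5.

## 2 Model and estimator

We consider (1.1) on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge1$.

**Assumptions A2.1**

*(i) $f$ is a continuous, strictly positive probability density, and the Borel map $\varphi$ preserves $\mu=f\,dx$.*

*(ii) The $\varepsilon_t$ are i.i.d. in $\mathbb R^d$, centred, with finite variance. They have a density $\xi$, which is bounded below by a positive constant on some ball.*

*(iii) $Y_0$ is independent of the noise and has a density $f_0$.*

These assumptions hold throughout. The map need not be continuous or invertible, and the noise need not be symmetric. We write $u_t$ for the density of $Y_t$.

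Let $K$ be a symmetric, Lipschitz, compactly supported density on $\mathbb R^d$, and let $K_h$ be the periodization of $h^{-d}K(\cdot/h)$. For a sample generated with $\sigma=\sigma_n$, the empirical measure and the kernel estimator are

$$\mu_n=\frac1n\sum_{t=1}^n\delta_{Y_t},\qquad f_n=K_{h_n}*\mu_n .$$

A sequence $\sigma_n\to0$ is called **admissible** for $\varphi$ if $\mu_n\to\mu$ weakly in probability, for every $f_0$.

This is the same as consistency of $f_n$ for some choice of $h_n\to0$, which may depend on $\varphi$ and $f_0$. Indeed, if $W_1$ is the Wasserstein distance, then

$$\|f_n-K_{h_n}*f\|_\infty\le Ch_n^{-d-1}W_1(\mu_n,\mu),\qquad W_1(\mu_n,f_n\,dx)\le Ch_n .$$

So admissibility gives $\mathrm E\|f_n-f\|_\infty\to0$ when $h_n\to0$ slowly enough. Conversely, consistency in $L^1$ gives weak convergence of $\mu_n$.

The Fisher information $\int|\nabla f|^2/f$ is finite exactly when $f\in W^{1,2}$. In that case $\omega(\sigma)=O(\sigma^2)$. Otherwise $\omega(\sigma)/\sigma^2\to\infty$.

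## 3 Admissible levels of noise

### 3.1 Before the horizon

**Theorem 3.1**

*There are constants $C$ and $\sigma_0$, depending only on $f$ and $\xi$, such that for $f_0=f$, $\sigma\le\sigma_0$ and all $t$,*

$$\int f\ln(f/u_t)\le C\,t\,\omega(\sigma).$$

*If $\varphi$ is ergodic, then $\sigma_n\to0$ is admissible whenever $n\,\omega(\sigma_n)\to0$. If moreover $f\in C^\alpha$, $0<\alpha<1$, it is enough that $n\sigma_n^{2\alpha}$ be bounded.*

Adding up the one-step errors in $L^1$ would give the horizon $\sigma^{-\alpha}$ for $f\in C^\alpha$. This is only the square root of the true one.

### 3.2 Densities with no horizon

**Theorem 3.2**

*Suppose that $\varphi$ is ergodic and $f\in W^{1,p}$ with $p=\max(d,2)$. Then every sequence $\sigma_n\to0$ is admissible. Moreover, for small $\sigma$ the chain (1.1) has a unique stationary density $f_\sigma$, and $\|f_\sigma-f\|_q\to0$ as $\sigma\to0$ for every $q<\infty$.*

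### 3.3 Beyond the horizon

**Assumptions A3.1**

*One of the following holds:*

*(i) $d\ge2$ and $f\notin W^{1,2}$;*

*(ii) $d=1$ and $\omega(\sigma)/\sigma\to\infty$ as $\sigma\to0$;*

*(iii) $d=1$, $f\in C^\alpha$ and $\omega(\sigma)\ge c\sigma^{2\alpha}$ for small $\sigma$, where $c>0$ and $0<\alpha<1$.*

Let $\mathrm{Aut}(\mu)$ be the Polish group of invertible measurable maps preserving $\mu$, with its weak topology. A property is *generic* if it holds on a dense $G_\delta$.

**Theorem 3.3**

*Assume A3.1, and let $\sigma_n\to0$ with $\limsup n\,\omega(\sigma_n)=\infty$. A generic $\varphi\in\mathrm{Aut}(\mu)$ is ergodic and has the following two properties.*

1) *There are a point $x_*$ and a subsequence along which $\mu_n\to\delta_{x_*}$ weakly in probability, for every $f_0$.*

2) *There are a point $x^*$ and a sequence of noise levels tending to $0$ along which all stationary densities converge weakly to $\delta_{x^*}$.*

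In the plane, Theorems 3.2 and 3.3 cover all densities.

**Corollary 3.1**

*Let $d=2$. The following are equivalent:*

*(a) $f$ has finite Fisher information;*

*(b) every $\sigma_n\to0$ is admissible for every ergodic $\varphi$ preserving $\mu$;*

*(c) for every such $\varphi$, the stationary densities converge weakly to $\mu$ as $\sigma\to0$.*

*When they fail, $n\,\omega(\sigma_n)\to0$ is sufficient, and $n\,\omega(\sigma_n)=O(1)$ is necessary, for $\sigma_n\to0$ to be admissible for all such maps.*

To see that (b) implies (a), take $\sigma_n=n^{-1/2}$ in Theorem 3.3.

Next consider the density $1+c\sum_{j\ge0}2^{-j\alpha}\cos(2\pi2^jx_1)$, with $c>0$ small. It is positive, belongs to $C^\alpha$, and has $\omega(\sigma)\asymp\sigma^{2\alpha}$. Theorems 3.1 and 3.3 therefore give the following.

**Corollary 3.2**

*Let $d\ge1$ and $0<\alpha<1$. A sequence $\sigma_n\to0$ is admissible for all ergodic maps with a positive $C^\alpha$ invariant density if and only if $n\sigma_n^{2\alpha}$ is bounded.*

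These statements have three limits.

- The maps of Theorem 3.3 are only measurable. Smooth maps may have a longer horizon.
- Theorem 3.3 concerns estimators built on the whole empirical measure. Keeping only the first $m_n$ observations, with $m_n\to\infty$ and $m_n\omega(\sigma_n)\to0$, restores consistency.
- We prove no converse for $f\in W^{1,2}\setminus W^{1,d}$ when $d\ge3$, nor for the one-dimensional densities outside A3.1.

## 4 Rates of convergence

Rates require a mixing condition. That of Blanke, Bosq and Guégan involves a total variation $c_n$ between joint laws and $\mu\otimes\mu$. Read literally, it equals $2n(n-1)$ for a deterministic orbit, since the joint laws are carried by graphs. We use decay of correlations instead, for the unperturbed map only.

**Assumptions A4.1**

*(i) $f\in C^2$ and $f_0\in L^2$.*

*(ii) There are $C$ and $\vartheta<1$ such that, for all $a,a'\in C^1$ and $t\ge0$,*

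$$|\mathrm{Cov}_\mu(a\circ\varphi^t,a')|\le C\vartheta^t\|a\|_{C^1}\|a'\|_{C^1}.$$

**Theorem 4.1**

*Assume A4.1 and put $\ell=\ln(1/\sigma)$. For small $\sigma$ and $h_n\le1$, we have $\|f_\sigma-f\|_2\le C\sigma^2\ell^2$ and*

$$\mathrm E\|f_n-f\|_2^2\le C\Big(h_n^4+\sigma^4\ell^4+\frac{\ell^2}{nh_n^d}\Big).$$

*In particular, take $h_n=n^{-1/(d+4)}$.*

1) *If $n^{-A}\le\sigma_n\le h_n$ for some $A$, the risk is $O\big(n^{-4/(d+4)}\ln^4n\big)$.*

2) *If $f$ is not constant, $\sigma_n\to0$ and $\sigma_n/h_n\to\infty$, the risk is at least $c\,\sigma_n^4$ for large $n$.*

For $d=1$, the critical noise level is thus $n^{-1/5}$, up to logarithms.

## 5 Proofs

### 5.1 Notation and preliminary lemmas

Throughout, $\sigma$ is small, $\omega=\omega(\sigma)$, and $|A|$ is the Lebesgue measure of $A$. Let $\Pi$ be the Perron–Frobenius operator of $\varphi$. Put

$$Nv(x)=\mathrm E\,v(x-\sigma\varepsilon),\qquad D=Nf-f,$$

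so that $u_t=(N\Pi)^tf_0$. As $\sigma\to0$, $N$ tends strongly to the identity on $L^1$. For fixed $\sigma$ it is compact on $L^1$, so stationary densities exist by Schauder's theorem.

Let $\mathcal M$ be the set of positive, integral-preserving operators $Q$ on $L^1$ with $Qf=f$. It contains $\Pi$. Writing $H_v(s)=\int(v-sf)_+$, positivity gives

$$H_{Qv}(s)\le H_v(s),\qquad Q\in\mathcal M,\ s>0. \tag{5.1}$$

Put $\mathcal E(a)=\mathrm E\|a(\cdot+\sigma\varepsilon)-a\|_2^2$. Choose $a_0$ and $r_0$ such that $\xi\ge c$ on $B(a_0,2r_0)$, and set $r=r_0\sigma$. Let $\lambda$ be the law of $(x,y)$, where $x$ is uniform on $\mathbb T^d$ and $y$ is uniform on $B(x,r)$. Both marginals of $\lambda$ are uniform.

By A2.1(ii), the characteristic function of the noise satisfies

$$c\min(1,|\zeta|^2)\le1-|\hat\xi(\zeta)|\le|1-\hat\xi(\zeta)|\le C\min(1,|\zeta|^2). \tag{5.2}$$

By Parseval's identity, each of the quantities

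$$\mathcal E(a),\qquad \|a\|_2^2-\|Na\|_2^2,\qquad \int|a(x)-a(y)|^2d\lambda,\qquad \sup_{|y|\le\sigma}\|a(\cdot+y)-a\|_2^2$$

is therefore comparable to $\sum_k\min(1,\sigma^2|k|^2)|\hat a_k|^2$. In particular,

$$-\int fD=\tfrac12\mathcal E(f)\asymp\omega,\qquad \Big|\int aD\Big|\le C\sqrt{\omega\,\mathcal E(a)}. \tag{5.3}$$

Finally, let $\rho$ be a fixed smooth probability density, rescaled to have its support in $B(0,r)$. Since $\int\nabla\rho=0$, any bounded functions $a,a'$ satisfy

$$|a(x)-\rho*a'(x)|+\sigma|\nabla\rho*a'(x)|\le\frac C{|B(x,r)|}\int_{B(x,r)}|a(x)-a'(y)|\,dy. \tag{5.4}$$

**Lemma 5.1**

*There is a function $b=b_\sigma\ge|D|$ such that, for all Borel sets $A,A'$,*

$$\Big|\int_AD\Big|\le\int b(x)\,|1_A(x)-1_{A'}(y)|\,d\lambda .$$

*It satisfies $\|b\|_2^2\le C\omega$, and $\|b\|_\infty\to0$ as $\sigma\to0$. If $f\in C^\alpha$, then $\|b\|_\infty\le C\sigma^\alpha$. If $f\in W^{1,p}$, the family $(b/\sigma)^p$ is uniformly integrable.*

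*Proof.* Because the noise is centred, $D=\operatorname{div}F$ in the sense of distributions, where

$$F(x)=-\sigma\,\mathrm E\Big[\varepsilon\int_0^1\big(f(x-t\sigma\varepsilon)-f(x)\big)\,dt\Big].$$

Hence

$$\int_AD=\int(1_A-\rho*1_{A'})D-\int(\nabla\rho*1_{A'})\cdot F .$$

By (5.4), we may take $b=C(|D|+|F|/\sigma)$.

The $L^2$ bound follows from $\|f(\cdot-t\sigma\varepsilon)-f\|_2\le(1+|\varepsilon|)\sqrt\omega$ and $\mathrm E|\varepsilon|^2<\infty$. The uniform bounds follow in the same way from the modulus of continuity of $f$.

If $f\in W^{1,p}$, integrating $\nabla f$ along segments gives $b\le C\sigma\,\kappa_\sigma*|\nabla f|$ for some probability $\kappa_\sigma$. By Jensen's inequality, $(b/\sigma)^p\le C\kappa_\sigma*|\nabla f|^p$, which is a uniformly integrable family. ∎

The next lemma bounds the effect of the noise on each level of $v/f$.

**Lemma 5.2**

*Let $v$ be a density. Put*

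$$g=\frac{Nv}f,\qquad m(y)=\frac{\int_{B(y-\sigma a_0,r)}v}{\int_{B(y-\sigma a_0,r)}f}.$$

*For $s>0$, let $\Sigma_s$ be the set of pairs $(x,y)$ for which exactly one of $g(x)$, $m(y)$ exceeds $s$. Then*

$$H_{Nv}(s)-H_v(s)\le\int_{\Sigma_s}\big(2s\,b(x)-c\,|m(y)-s|\big)\,d\lambda .$$

*Proof.* Put $z=v-sf$, $A=\{g>s\}$ and

$$J=N(z_+)-(Nz)_+=\min\big(N(z_+),N(z_-)\big)\ge0 .$$

Since $Nv-sf=Nz+sD$,

$$H_{Nv}(s)=\int_A(Nz+sD)\le H_v(s)-\int J+s\int_AD .$$

Lemma 5.1, with $A'=\{m>s\}$, bounds the last term by $s\int_{\Sigma_s}b\,d\lambda$.

If $|x-y|\le r$, the lower bound on $\xi$ gives $N(z_\pm)(x)\ge c\,(m(y)-s)_\pm$. Suppose that $g(x)\le s<m(y)$. Then $Nz(x)\le s|D(x)|$, so $N(z_-)(x)\ge N(z_+)(x)-s|D(x)|$. Consequently

$$J(x)\ge c\,|m(y)-s|-s\,b(x).$$

The case $m(y)\le s<g(x)$ is symmetric. We conclude with $\int J\ge\int_{\Sigma_s}J(x)\,d\lambda$. ∎

**Lemma 5.3**

*Let $\varphi$ be ergodic and $\sigma_n\to0$. Suppose that, for $f_0=f$, the densities $\bar u_n=n^{-1}\sum_{t=1}^nu_t$, computed with $\sigma=\sigma_n$, are uniformly integrable. Then $(\sigma_n)$ is admissible.*

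*Proof.* Let $a$ be continuous with $\mu(a)=0$. Put $\Delta_L(x)=\mathrm E_x|L^{-1}\sum_{t<L}a(Y_t)|$, the chain being started at $x$. By the Markov property, for $f_0=f$ and every $A>0$,

$$\mathrm E|\mu_n(a)|\le\int\Delta_L\bar u_n+\frac{CL}n\le A\,\mu(\Delta_L)+C\,H_{\bar u_n}(A)+\frac{CL}n .$$

For fixed $s\le t$, we have $\mathrm E\,a(Y_s)a(Y_t)=\int a\,(N\Pi)^{t-s}(a\,u_s)$. This tends to its noise-free value as $\sigma\to0$. Thus

$$\limsup_n\mu(\Delta_L)\le\Big\|L^{-1}\sum_{t<L}a\circ\varphi^t\Big\|_{L^2(\mu)},$$

and the right side tends to $0$ as $L\to\infty$ by ergodicity. Let $n$, then $L$, then $A$ tend to infinity.

To pass to any $f_0$, note that for every event $\Omega$,

$$\mathrm P_{f_0}(\Omega)\le A\,\mathrm P_f(\Omega)+H_{f_0}(A). \qquad∎ \tag{5.5}$$

### 5.2 Proof of Theorem 3.1

We bound the entropy produced in one step, a quantity that goes back to Donsker and Varadhan (1975). For every density $v$, Taylor's formula gives

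$$\int f\ln\frac fv=\int_0^\infty\big(H_v(s)-(1-s)_+\big)\frac{ds}{s^2},\qquad \int v\ln\frac vf=\int_0^\infty\big(H_v(s)-(1-s)_+\big)\frac{ds}{s}.$$

By (5.1), $\Pi$ increases neither quantity.

In Lemma 5.2, the integrand is at most $2sb$, and it is positive only if $|m-s|\le Csb$. Since $\|b\|_\infty$ is small, this confines $s$ to an interval of length at most $Cbm$ and of logarithmic length at most $Cb$. So $N$ increases the first quantity by at most $C\|b\|_2^2\le C\omega$. This proves the entropy bound.

If $n\,\omega(\sigma_n)\to0$, Pinsker's inequality gives $\|\bar u_n-f\|_1\to0$, and Lemma 5.3 applies.

Likewise, $N$ increases the second quantity by at most $C\int b(x)^2m(y)\,d\lambda\le C\|b\|_\infty^2$. If $f\in C^\alpha$ and $n\sigma_n^{2\alpha}$ is bounded, then $\int\bar u_n\ln(\bar u_n/f)$ is bounded by convexity. Lemma 5.3 applies again. ∎

### 5.3 Proof of Theorem 3.2

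Let $\mathcal S_\sigma$ be the set of densities $u$ such that $u=NQu$ for some $Q\in\mathcal M$. For such a $u$, apply Lemma 5.2 to $v=Qu$, so that $g=u/f$. By (5.1), the left side in that lemma is nonnegative. Therefore

$$\int_{\Sigma_s}|m(y)-s|\,d\lambda\le Cs\int_{\Sigma_s}b(x)\,d\lambda,\qquad s>0. \tag{5.6}$$

#### 5.3.1 Study of the tails

We use the truncation method of Stampacchia (1965). For $t>0$, put

$$G=\min\big(1,(g/t-1)_+\big),\qquad M=\min\big(1,(m/t-1)_+\big),$$

$$S=\{(x,y):\max(g(x),m(y))>t\},\qquad V(t)=\lambda(S)\le C/t .$$

The values $s\in[t,2t]$ for which $(x,y)\in\Sigma_s$ form an interval of length $t|G(x)-M(y)|$, lying on one side of $m(y)$. Integrating (5.6) over $[t,2t]$ thus gives $\int|G-M|^2d\lambda\le C\int b\,|G-M|\,d\lambda$. Since $G(x)-M(y)$ vanishes outside $S$,

$$\int|G(x)-M(y)|^2d\lambda\le C\int_Sb^2\,d\lambda. \tag{5.7}$$

Put $W=\rho*M$, so that $\|W\|_1\le V(t)$. By (5.4), (5.7) and Hölder's inequality,

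$$\|\nabla W\|_1\le C\,\eta(t)\,V(t)^{1-1/p},\qquad\text{where }\eta(t)^p=\sup_\sigma\ \sup_{\lambda(S')\le C/t}\int_{S'}(b/\sigma)^pd\lambda .$$

By Lemma 5.1, $\eta(t)\to0$ as $t\to\infty$. Since $p\ge d$, the embedding $W^{1,1}\subset L^{p/(p-1)}$ yields

$$|\{W>1/3\}|\le C\big(\eta(t)+V(t)^{1/p}\big)^{p/(p-1)}V(t).$$

If $\max(g(x),m(y))>2t$, then $G(x)=1$ or $M(y)=1$. So either $W(x)>1/3$, or one of $|G(x)-M(y)|$ and $|G(x)-W(x)|$ is at least $1/3$. By (5.4) and (5.7), the second possibility has measure at most $C\|b\|_\infty^2V(t)$.

Given $q<\infty$, it follows that $V(2t)\le2^{-q-1}V(t)$ for all large $t$ and small $\sigma$, uniformly in $u$. Hence the sets $\mathcal S_\sigma$ are bounded in $L^q$, uniformly for small $\sigma$.

#### 5.3.2 Conclusion

Integrate (5.6) over $[0,A]$ instead. The same computation gives

$$\int|g(x)\wedge A-m(y)\wedge A|^2d\lambda\le CA^2\sigma^2 .$$

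By (5.4), $g\wedge A$ is within $CA\sigma$, in $L^2$, of a function bounded by $CA$ in $W^{1,2}$. By Rellich's theorem and the tail bounds, any sequence $u_k\in\mathcal S_{\sigma_k}$ with $\sigma_k\to0$ has a subsequence converging in every $L^q$, $q<\infty$.

Stationary densities belong to $\mathcal S_\sigma$. Their limits are fixed by $\Pi$, hence equal to $f$ by ergodicity. If there were two stationary densities, the normalized positive and negative parts of their difference would be stationary, with disjoint supports. For small $\sigma$ both would be close to $f$, which is impossible.

Finally, let $f_0=f$ and $u=n^{-1}\sum_{t\ge0}(1-1/n)^tu_{t+1}$. Then $u=NQu$, where

$$Qw=(1-1/n)\,\Pi w+n^{-1}f\int w .$$

So $u\in\mathcal S_{\sigma_n}$. Since $\bar u_n\le e\,u$, Lemma 5.3 applies. ∎

### 5.4 Proof of Theorem 3.3

We identify $Q\in\mathcal M$ with the coupling $\pi$ of $\mu$ with itself defined by

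$$\int a(x)a'(y)\,d\pi=\int a'\,Q(af).$$

We give $\mathcal M$ the weak topology of couplings. Since the marginals are fixed, $Q_i\to Q$ means that $Q_iw\to Qw$ weakly in $L^1$ for each $w$. Three classical facts are used.

- If two densities satisfy $H_v\le H_u$ everywhere, then $v=Ru$ for some $R\in\mathcal M$. This is the martingale coupling theorem of Strassen (1965), applied to the laws of $v/f$ and $u/f$ under $\mu$.
- $\mathrm{Aut}(\mu)$ is dense in $\mathcal M$ (Brown, 1966), and the induced topology is its weak topology.
- Ergodicity is generic in $\mathrm{Aut}(\mu)$ (Halmos, 1956).

Fix sequences $\sigma_k\to0$ and $\gamma_k\in[0,1)$ with $\gamma_k=o(\omega(\sigma_k))$. We drop the index $k$, and note that $\sigma^2=o(\omega)$ under A3.1. The aim is to find many operators $Q$ for which the densities solving

$$v=(1-\gamma)\,QNv+\gamma f \tag{5.8}$$

are concentrated on a small ball.

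#### 5.4.1 Spreading a measure

The oscillations of $f$ may be located on a very irregular set. We need a function of small energy whose values are well spread on that set. The use of a Gaussian field follows the occupation density method (Kahane, 1985). Test functions of bounded energy adapted to a measure appear in Korevaar (1993).

**Lemma 5.4**

*Let $\nu$ be an absolutely continuous probability on $\mathbb T^d$. There is a centred Gaussian field $Z$ such that, if $\varsigma(x,x')$ is the standard deviation of $Z(x)-Z(x')$,*

$$\iint\frac{d\nu(x)\,d\nu(x')}{\varsigma(x,x')}\le C,\qquad \mathrm E\,\mathcal E(Z)\le C\sigma^{\min(d,2)},$$

*with $C$ independent of $\nu$ and $\sigma$. If $d=1$, $0<\beta<1$ and $\nu$ has density at most $A$, the second bound may be replaced by $C\sigma^{2\beta}$, with $C$ depending on $A$ and $\beta$.*

*Proof.* A *bump* is a function $\phi(x)=\min(1,(2-|x-x_0|/\varrho)_+)$ with $0<\varrho\le\sqrt d$. If $d\ge2$, then $\|\nabla\phi\|_2\le C$. If $d=1$, then $\|\phi'\|_1\le2$. In both cases $\mathcal E(\phi)\le C\sigma^{\min(d,2)}$. We say that $\phi$ *separates* $(x,x')$ if $|\phi(x)-\phi(x')|=1$.

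Let $U$ be a symmetric Borel set of pairs, with sections $U_x$ and with $\nu\otimes\nu(U)=p>0$. We claim that some bump separates a part of $U$ of measure at least $cp^2$.

Define $S_0=\mathbb T^d$, $S_{i+1}=\{x\in S_i:\nu(U_x\cap S_i)\ge p/4\}$ and $S=\bigcap_iS_i$. Step $i$ removes pairs of measure at most $(p/2)\,\nu(S_i\setminus S_{i+1})$. Hence $S$ is not empty, and $\nu(U_x\cap S)\ge p/4$ for every $x\in S$.

For $x\in S$, let $\varrho(x)$ be the least radius such that $\nu(U_x\cap S\cap B(x,\varrho(x)))=p/8$. The number $\varrho_0=\inf_S\varrho$ is positive, by absolute continuity. Some ball of radius $2\varrho_0$ contains a part of $S$ of measure at least $p/8$. So some ball $B'$ of radius $\varrho_0/4$ satisfies $\nu(S\cap B')\ge cp$.

Each $x\in S\cap B'$ has $\nu(U_x\setminus B(x,\varrho_0))\ge p/8$. The bump with the centre and radius of $B'$ separates all the corresponding pairs. This proves the claim.

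Now choose bumps $\phi_1,\phi_2,\dots$ by applying the claim to the pairs not yet separated. Their measures satisfy $p_{j+1}\le p_j-cp_j^2$, so $p_j\le C/j$. Put

$$Z=\sum_jj^{-3/4}\zeta_j\phi_j,$$

with independent standard normal variables $\zeta_j$. The energy bound holds because $\sum j^{-3/2}<\infty$. If $j(x,x')$ is the first index that separates $(x,x')$, then $1/\varsigma\le j(x,x')^{3/4}$. The integral of the right side is bounded, since $p_j\le C/j$.

For the last statement, take $Z(x)=\sum_{j\ge1}j^{-\beta-1/2}(\zeta_j\cos2\pi jx+\zeta_j'\sin2\pi jx)$. Then $\varsigma(x,x')\asymp|x-x'|^\beta$, and both bounds follow. ∎

#### 5.4.2 Construction of a trap

**Lemma 5.5**

*Let $0<\eta<1/4$. There is a ball $B$ of radius at most $\eta$, with $\mu(B)\le\eta$, such that the following holds for infinitely many $k$. There exist $R\in\mathcal M$ and a density $v$ solving (5.8) with $Q=R$, such that*

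*(a) $Rw\ge\sigma^2f\int w$ for all $w\ge0$;*

*(b) $v=g_0f$ outside $B$, for a constant $g_0\le\eta^2$.*

*Proof.* Let $\Lambda\ge1$ be a large parameter. Constants may depend on $\eta$, but not on $\Lambda$ or $k$. The symbol $o(\cdot)$ refers to $k\to\infty$ with $\Lambda$ fixed.

**1) A level function.** Take a finite smooth partition of unity subordinate to balls of sufficiently small radius. By (5.3), one of its members $\chi$ satisfies, along a subsequence,

$$\int\psi_1D\ge c_1\omega,\qquad\text{where }\psi_1=-\chi f\text{ and }c_1>0 .$$

Also $\mathcal E(\psi_1)\le C\omega$.

Choose a ball $B$ as in the statement, containing the support of $\chi$ in its interior. Choose smooth $\chi_1,\chi_2$ with values in $[0,1]$ and disjoint supports in $B$. We require $\chi_1=1$ near the support of $\chi$, and $\chi_2=1$ on some ball $B_2$.

For a pair $(x,y)$, write $[a]=|a(x)-a(y)|$. Let $\nu_1$ be the first marginal of $b(x)[\psi_1]\,\lambda$. It has mass at most $C\omega$, and it is carried by $\{\chi_1=1\}$. Let $\nu$ be the probability proportional to $\nu_1+\omega\,dx$, so that $\nu_1\le C\omega\,\nu$. Under A3.1(iii), $\nu$ has a uniformly bounded density, because $b[\psi_1]\le C\sigma^{2\alpha}$.

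In each case of A3.1, Lemma 5.4 provides a field with $\mathrm E\,\mathcal E(Z)=o(\omega)$; in case (iii) we take $\beta>\alpha$. Let $Z_0$ be an independent variable, uniform on $[0,2]$, and let $\tau(s)=\operatorname{dist}(s,2\mathbb Z)$. Put $T=\|f\|_\infty+\Lambda$ and

$$\psi_0=\chi_1\big(\|f\|_\infty+\Lambda\,\tau(Z+Z_0)\big)+T\chi_2,\qquad\psi=\psi_0+\psi_1 .$$

Then $0\le\psi\le T$, with $\psi=0$ outside $B$ and $\psi=T$ on $B_2$. Moreover $\mathrm E\,\mathcal E(\psi_0)=o(\omega)$.

**2) Study of the flux.** The mass brought by the noise above level $t$ is $P(t)=\int_{\{\psi>t\}}D$. Apply Lemma 5.1 with $A=A'=\{\psi>t\}$, and separate the pairs with $[\psi_0]\ge[\psi_1]$ from the others. This gives $P\le P_0+P_1$, where $P_0\ge0$ and

$$\int P_0\,dt\le2\int b\,[\psi_0]\,d\lambda\le C\sqrt{\omega\,\mathcal E(\psi_0)},\qquad P_1(t)=\int b(x)\,1_{\{|t-\psi(x)|<2[\psi_1]\}}\,d\lambda .$$

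Let $x,x'\in\{\chi_1=1\}$. Modulo $2$, the pair $(Z(x)+Z_0,Z(x')+Z_0)$ has a joint density bounded by $C(1+1/\varsigma(x,x'))$. Hence $\psi(x)-\psi(x')$ has a density bounded by $C(1+1/\varsigma(x,x'))/\Lambda$.

For two intervals $I,I'$, we have $\int|I\cap(I'+s)|\,ds=|I|\,|I'|$. Expanding the square therefore gives

$$\mathrm E\int P_1^2\,dt\le\frac C\Lambda\iint\Big(1+\frac1\varsigma\Big)d\nu_1\,d\nu_1\le\frac{C\omega^2}\Lambda .$$

By Markov's inequality, we can fix a realization with $\mathcal E(\psi_0)=o(\omega)$ and $\int P_1^2\le C\omega^2/\Lambda$. For this realization, (5.3) gives

$$\int_0^TP\,dt=\int\psi D\ge c_1\omega-o(\omega),\qquad \int P_0\,dt=o(\omega). \tag{5.9}$$

**3) Selection of the levels.** In this step $y=x+\sigma\varepsilon$. For $0<\theta\le1$, put

$$\Gamma(t)=\|f\|_\infty\,\mathrm E\int\big|1_{\{\psi(x)>t\}}-1_{\{\psi(y)>t\}}\big|\,\big(e^{\theta[\psi]}-1\big)\,dx .$$

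If $[\psi_0]\le[\psi_1]$, then $[\psi](e^{\theta[\psi]}-1)\le C\theta[\psi_1]^2$. Otherwise this quantity is at most $4e^T[\psi_0]^2$. So $\int\Gamma\,dt\le C\theta\omega+o(\omega)$. Fix $\theta$, independently of $\Lambda$, such that $C\theta\le c_1/4$.

Define $\gamma'$ by $1-\gamma'=(1-\gamma)(1-\sigma^2)$. Then $\gamma'=o(\omega)$. Let

$$\mathcal G=\{t\in(0,T):P(t)\ge\Gamma(t)+2\gamma'e^T\}.$$

By (5.9), for large $k$,

$$\frac{c_1\omega}2\le\int_{\mathcal G}P\,dt\le o(\omega)+C\omega\,\big(|\mathcal G|/\Lambda\big)^{1/2}.$$

Therefore $|\mathcal G|\ge c\Lambda$. Put

$$G(t)=\exp\big(\theta\,|\mathcal G\cap(0,t)|\big),\qquad v=g_0\,G(\psi)\,f,$$

where $g_0$ makes $v$ a density. Then $e^{-T}\le g_0\le e^{-c\theta\Lambda}/\mu(B_2)$. This gives (b) when $\Lambda$ is large.

**4) Existence of $R$.** Put $u=(1-\gamma')Nv+\gamma'f$. We show that $H_v\le H_u$.

This is clear for $s\le g_0$ and for $s\ge g_0G(T)$. The function $G$ is Lipschitz, with $G'=0$ almost everywhere outside $\mathcal G$. So almost every other value of $s$ equals $g_0G(t)$ for some $t\in\mathcal G$. By continuity, it is enough to consider these values.

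Let $A=\{\psi>t\}$ and $z=v-sf$. Then $z\ge0$ on $A$ and $z\le0$ outside $A$. Moreover

$$|z(x)|\le s\|f\|_\infty\big(e^{\theta|\psi(x)-t|}-1\big).$$

It follows that

$$\int_A(Nv-v)=sP(t)+\mathrm E\int z(x)\big(1_A(x+\sigma\varepsilon)-1_A(x)\big)dx\ge s\big(P(t)-\Gamma(t)\big)\ge2\gamma' .$$

Hence, for large $k$,

$$H_u(s)-H_v(s)\ge\int_A(u-v)\ge2\gamma'(1-\gamma')-\gamma'\ge0 .$$

Thus $v=R_0u$ for some $R_0\in\mathcal M$. The operator $Rw=(1-\sigma^2)R_0w+\sigma^2f\int w$ satisfies (a), and $v$ solves (5.8) with $Q=R$. ∎

#### 5.4.3 Inserting the trap in a given system

**Lemma 5.6**

*Let $Q_0\in\mathcal M$, and let $\eta$, $B$ and $k$ be as in Lemma 5.5. There is $Q\in\mathcal M$, whose coupling is within $6\eta$ of that of $Q_0$ in total variation norm, such that every density $v^*$ solving (5.8) satisfies $\int_{B^c}v^*\le\eta$.*

*Proof.* Let $O=B^c$, and let $\pi_0$ and $\pi_R$ be the couplings of $Q_0$ and $R$. The first marginal of the restriction of $\pi_R$ to $\mathbb T^d\times O$ has the form $a\mu$, with $0\le a\le1$ and $\mu(a)=\mu(O)$.

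The measure $\pi'=(1-\eta)\,a(x)1_O(y)\,\pi_0$ is below $\pi_0$ and has mass at least $1-3\eta$. Its marginals are below $(1-\eta)a\mu$ and $(1-\eta)\mu|_O$. Complete it to a coupling $\pi''$ of these two measures, by adding the normalized product of the two deficits. Define $Q$ by the coupling

$$\pi=\pi_R|_{\mathbb T^d\times B}+\pi''+\eta\,\frac{(a\mu)\otimes\mu|_O}{\mu(O)} .$$

Then $Q\in\mathcal M$, and $\|\pi-\pi_0\|\le6\eta$ because $\pi\ge\pi'$. For $w\ge0$, we have $Qw=Rw$ on $B$ and $Qw\ge\eta f\int_OQw$ on $O$.

Let $v^*$ solve (5.8). Then $v^*\ge\eta f\int_Ov^*$ on $O$. Suppose that $\int_Ov^*>\eta$. By (b), $v^*>v$ on $O$, so $w=(v-v^*)_+$ vanishes there. On $B$ we have $v-v^*=(1-\gamma)RN(v-v^*)$. Hence $w\le RNw$ everywhere.

Both sides have the same integral, so $w=RNw\ge\sigma^2f\int w$ by (a). Since $w$ vanishes on $O$, this forces $w=0$. Thus $v^*\ge v$, with strict inequality on $O$. This is impossible for two densities. ∎

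#### 5.4.4 Conclusion

Let $\mathcal U_j$ be the set of $Q\in\mathcal M$ with the following property: for some $k\ge j$ and some ball $B$ of radius at most $1/j$, every density solving (5.8) has $\int_{B^c}v<1/j$. By Lemma 5.6, $\mathcal U_j$ is dense.

It is also open. Fix $k$ and $B$. Suppose that $Q_i\to Q$, and that corresponding solutions $v_i$ satisfy $\int_{B^c}v_i\ge1/j$. By compactness of $N$, a subsequence of $Nv_i$ converges in $L^1$. Along it, $v_i$ converges weakly in $L^1$ to a solution $v$ for $Q$, and $\int_{B^c}v\ge1/j$.

Since $\mathrm{Aut}(\mu)$ is dense in $\mathcal M$, each $\mathcal U_j\cap\mathrm{Aut}(\mu)$ is open and dense in $\mathrm{Aut}(\mu)$. By Baire's theorem, a generic $\varphi$ is ergodic and lies in every $\mathcal U_j$. For such a map, extract a subsequence along which the centres of the balls converge. Along it, all the solutions $v$ of (5.8) with $Q=\Pi$ converge weakly to one Dirac mass, and so do the densities $Nv$.

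For 2), take $\gamma_k=0$. Every stationary density $u$ equals $Nv$, where $v=\Pi u$ solves (5.8).

For 1), choose $n_k$ with $n_k\,\omega(\sigma_{n_k})\to\infty$. Use the noise levels $\sigma_{n_k}$, and take $\gamma_k=1/n_k$. When $f_0=f$, the density $v=\gamma\sum_{t\ge0}(1-\gamma)^t\Pi u_t$ solves (5.8), and $\bar u_{n_k}\le e\,Nv$. So the expected mass of $\mu_{n_k}$ outside any neighbourhood of the limit point tends to $0$ along the subsequence. Inequality (5.5) extends this to every $f_0$.

Intersecting the two generic sets completes the proof. ∎

### 5.5 Proof of Theorem 4.1

#### 5.5.1 Study of the relaxation time

For $f$ constant and Gaussian noise, the argument of this paragraph is due to Feng and Iyer (2019); see also Coti Zelati, Delgadino and Elgindi (2020).

Put $\|v\|_*^2=\int v^2/f$. This norm is equivalent to the $L^2$ norm, and $\Pi$ does not increase it. Since $1/f\in C^2$ and the noise is centred,

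$$\|Nv\|_*^2=\int\frac{N(v^2)}f-\int\frac{N(v^2)-(Nv)^2}f\le(1+C\sigma^2)\|v\|_*^2-c\,\mathcal E(v). \tag{5.10}$$

Let $S$ be the projection on the frequencies $|k|\le1/\sigma$. By (5.2), $\|v-Sv\|_*^2+\|v-Nv\|_*^2\le C\mathcal E(v)$.

For $v$ of integral zero, A4.1(ii) and Bernstein's inequality give $\|S\Pi^LSv\|_*\le C\vartheta^L\sigma^{-d-2}\|v\|_*$. We choose $L\asymp\ell$ so that this factor is at most $1/4$.

Let $\int v_0=0$ and $\|v_0\|_*=1$. Put $v_t=(\Pi N)^tv_0$ and $\Delta=\sum_{t=0}^L\mathcal E(v_t)$. Telescoping gives $\|v_L-\Pi^Lv_0\|_*\le C\sqrt{L\Delta}$. Together with (5.10), this yields

$$\|v_L\|_*\le\tfrac14+C\sqrt{L\Delta},\qquad\|v_{L+1}\|_*^2\le1+CL\sigma^2-c\Delta .$$

Use the first bound if $C\sqrt{L\Delta}\le1/4$, and the second otherwise. In both cases $\|v_{L+1}\|_*^2\le1-c/L$ for small $\sigma$. By iteration,

$$\|(N\Pi)^tv\|_2\le Ce^{-ct/\ell^2}\|v\|_2\qquad\text{whenever }\int v=0. \tag{5.11}$$

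#### 5.5.2 Study of the risk

We have $(N\Pi)^tf-f=\sum_{s<t}(N\Pi)^sD$ and $\|D\|_2\le C\sigma^2$. So (5.11) gives $\|f_\sigma-f\|_2\le C\sigma^2\ell^2$. It also gives $\sup_t\|u_t\|_2\le C$.

Let $a_k$ be the character $e^{-2\pi ik\cdot x}$ minus its mean under $f_\sigma$. Write $a_ku_s$ as a multiple of $f_\sigma$ plus a function of integral zero. Then (5.11) shows that

$$\big|\mathrm E\,a_k(Y_s)\overline{a_k(Y_t)}\big|\le Ce^{-c|t-s|/\ell^2},$$

uniformly in $k$. By Parseval's identity, with $h=h_n$,

$$\mathrm E\|f_n-K_h*f_\sigma\|_2^2\le\frac{C\ell^2}n\|K_h\|_2^2\le\frac{C\ell^2}{nh^d}.$$

Since $\|K_h*f-f\|_2\le Ch^2$, the upper bound and 1) follow.

For 2), put $w=f_\sigma-f$, so that $w=N\Pi w+D$. As $f$ is not constant, (5.2) gives $\|D\|_2\ge c\sigma^2$, and hence $\|w\|_2\ge c\sigma^2$. Moreover

$$\|K_h*w-w\|_2\le C\sup_k\big|(1-\hat K(hk))\,\hat\xi(\sigma k)\big|\,\|w\|_2+\|K_h*D-D\|_2 .$$

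Since $h/\sigma\to0$, the supremum tends to $0$ by the Riemann–Lebesgue lemma. The last term is $o(\sigma^2)$ by dominated convergence, because $|\hat D_k|\le C\sigma^2|k|^2|\hat f_k|$. Thus $\|K_h*f_\sigma-f\|_2\ge c\sigma^2$ for large $n$.

Finally, (5.11) gives $\|\mathrm Ef_n-K_h*f_\sigma\|_2\le C\ell^2/n=o(\sigma^2)$. The squared bias, and therefore the risk, is at least $c\sigma^4$. ∎

## References

[1] Aizicovici, S. and Young, T. (2011), Stochastic stability for flows with smooth invariant measures, arXiv:1112.0177.

[2] Baladi, V. and Young, L.-S. (1993), On the spectra of randomly perturbed expanding maps, *Comm. Math. Phys.*, 156, 355-385.

[3] Blank, M. and Keller, G. (1997), Stochastic stability versus localization in one-dimensional chaotic dynamical systems, *Nonlinearity*, 10, 81-107.

[4] Blanke, D., Bosq, D. and Guégan, D. (2003), Modelization and nonparametric estimation for a dynamical system with noise, HAL halshs-00201315.

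[5] Brown, J.R. (1966), Approximation theorems for Markov operators, *Pacific J. Math.*, 16, 13-23.

[6] Catsigeras, E. (2017), Empiric stochastic stability of physical and pseudo-physical measures, arXiv:1707.01472.

[7] Coti Zelati, M., Delgadino, M.G. and Elgindi, T.M. (2020), On the relation between enhanced dissipation timescales and mixing rates, *Comm. Pure Appl. Math.*, 73, 1205-1244.

[8] Donsker, M.D. and Varadhan, S.R.S. (1975), Asymptotic evaluation of certain Markov process expectations for large time, I, *Comm. Pure Appl. Math.*, 28, 1-47.

[9] Feng, Y. and Iyer, G. (2019), Dissipation enhancement by mixing, *Nonlinearity*, 32, 1810-1851.

[10] Halmos, P.R. (1956), *Lectures on Ergodic Theory*, Mathematical Society of Japan, Tokyo.

[11] Kahane, J.-P. (1985), *Some Random Series of Functions*, 2nd ed., Cambridge University Press.

[12] Kifer, Y. (1988), *Random Perturbations of Dynamical Systems*, Birkhäuser, Boston.

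[13] Korevaar, N. (1993), Upper bounds for eigenvalues of conformal metrics, *J. Differential Geom.*, 37, 73-93.

[14] Qi, W., Shen, Z. and Yi, Y. (2025), Stochastic stability of physical measures in conservative systems, arXiv:2506.17598.

[15] Reimann, P. (2002), Brownian motors: noisy transport far from equilibrium, *Phys. Rep.*, 361, 57-265.

[16] Shen, W. (2013), On stochastic stability of non-uniformly expanding interval maps, *Proc. London Math. Soc.*, 107, 1091-1134.

[17] Stampacchia, G. (1965), Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus, *Ann. Inst. Fourier*, 15, 189-257.

[18] Strassen, V. (1965), The existence of probability measures with given marginals, *Ann. Math. Statist.*, 36, 423-439.
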